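# Maximum depth classifiers cannot uniformly learn linearly separable classes beyond the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum depth classifier describes each class by a *depth* computed from the observations of that class alone, and assigns a new point to the class in which it lies deepest. We ask whether some choice of depth gives an error bound that tends to zero with the sample size, uniformly over the shapes of the classes. The answer is negative in every dimension $p\ge3$, even for two equally likely classes separated by a hyperplane. For **every sample size** and every depth, the worst-case error over such pairs is at least $1/36$, and it is at least $1/2-2/\sqrt p$. The depth may be any measurable score, it may be randomized, and it may depend on the class label. The unfavorable distributions depend on the depth and on the sample size. The proofs rest on a structure theorem: on suitable grids, a depth has at most one unit of sensitivity to divide among the coordinate axes. When a polynomial in one unknown coordinate separates two classes with densities, we obtain upper and lower bounds that match as the sample size and then the degree grow. In that limit, guessing the coordinate at random is optimal.

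## 1 Introduction

We study the limits of classifying a point by comparing how deep it lies in several data clouds. The *geometric learning algorithm* of [Anonymous(2015)] is a method of this kind. It wraps each labeled cloud separately, turns each wrapper into a depth, and returns the label of largest depth. It imposes no parametric form on the clouds, and the classes can be processed in parallel. That paper leaves a classification error bound as a problem for future work. We ask whether a bound free of shape assumptions can hold for *any* depth.

The natural first test is a pair of classes separated by a hyperplane. The Bayes error is then zero. With $n$ observations from each class in $\mathbb R^p$, any hyperplane separating the two samples has expected error $O(p\log n/n)$, whatever the distributions [Blumer et al.(1989)].

We prove that every maximum depth rule fails this test when $p\ge3$. Its worst-case error is at least

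$$\max\left\{\frac1{36},\ \frac12-\frac2{\sqrt p}\right\}\qquad\text{for every } n .$$

So no rate of convergence, however slow, holds uniformly over linearly separable classes. In a large but fixed dimension, no sample size guarantees much improvement over a coin toss. The threshold $p=3$ is exact, because of a positive result of [Goldberg(2006)] in the plane. We define the class of rules, and discuss this and other earlier work, in Section 2.

The obstruction is that a depth is a single number, computed without seeing the competing cloud. It has to respond to the fine position of the data in whichever direction turns out to matter. In Section 3 we attach to an arbitrary depth one weight for each coordinate axis, measuring this response, and show that the weights sum to at most one.

In Section 4 we apply this to three cylindrical data clouds in $\mathbb R^3$, whose demands on the depth form a cycle. In Section 5 we hide the separation in one of many coordinates, which gives the high dimensional bound and a nearly matching classifier for that problem. Section 6 states the limitations of the results. Complete proofs are in the supplementary material following the references.

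## 2 The maximum depth rule

A *depth* is any measurable function $D(x;S,\omega)\in[-\infty,\infty]$ of a point $x\in\mathbb R^p$, a sample $S\in(\mathbb R^p)^n$, and a random seed $\omega$ independent of the data. We require no invariance, monotonicity or computability. Only comparisons of depths matter, so after composing with $\arctan$ we may take them to be finite. We omit $\omega$ from the notation.

Class $k\in\{0,1\}$ has distribution $P_k$ and supplies an independent sample $S_k\sim P_k^n$. It uses a depth $D_k$. The two depths may differ, and they share the seed. The *maximum depth rule* assigns $x$ to the class with the larger value of $D_k(x;S_k)$, and breaks ties by a fair coin. The probability $e_k$ of misclassifying a new observation $X\sim P_k$ satisfies

$$1-2e_k=\mathbb E\,\operatorname{sgn}\big(D_k(X;S_k)-D_{1-k}(X;S_{1-k})\big).\tag{1}$$

The *risk* is $R=(e_0+e_1)/2$. For a family $\mathcal P$ of pairs of distributions, put

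$$R_n^*(\mathcal P)=\inf_{D_0,D_1}\ \sup_{(P_0,P_1)\in\mathcal P}R .$$

Let $\mathcal L_p$ be the family of *linearly separable* pairs on $\mathbb R^p$. These are the pairs for which some affine function is positive $P_0$-almost surely and negative $P_1$-almost surely.

The definition covers the data cloud wrapper and the halfspace, simplicial, spatial and projection depths. It also covers quadratic discriminant analysis, naive Bayes, the comparison of arbitrary density estimates, and the nearest neighbor rule. Tuning parameters may be fixed in advance or chosen by each class from its own sample.

For standard depths, [Ghosh and Chaudhuri(2005)] proved asymptotic optimality of the rule for equally likely, unimodal elliptical classes differing in location. [Dutta et al.(2011)] showed that halfspace depth contours and density contours disagree already for $l_q$-symmetric densities with $q\neq2$. These results concern particular depths.

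Arbitrary scores trained on one class at a time were studied by [Goldberg(2001), Goldberg(2006)]. He asked whether this restriction makes any PAC learnable concept class unlearnable. He also proved that linear separators in the plane remain PAC learnable under it, which gives $R_n^*(\mathcal L_p)\to0$ for $p\le2$. [Long et al.(2007)] separated generative from discriminative learning on a specially constructed problem, in a related framework where each class is described by a probability model. Theorem 4.1 below answers Goldberg's question with halfspaces in $\mathbb R^3$, with no restriction on computation and for any finite sample bound.

## 3 The weights of a depth

In this section we fix $n$, a dimension $d$, and two depths $D_0,D_1$ on the lattice $\mathbb N^d$.

Consider a point $x$ and two samples $S,T$ of size $n$, carrying labels $k,l\in\{0,1\}$. Suppose that these $2n+1$ points have no ties in any coordinate. Their *pattern* is $\sigma=(k,l;\sigma_1,\ldots,\sigma_d)$, where $\sigma_i$ is the order in which the indexed points appear on axis $i$. Interchanging the roles of $(k,S)$ and $(l,T)$ gives the *reversed pattern* $\bar\sigma$.

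The *view* of $S$ consists of the $d$ orders restricted to $x$ and $S$. The view of $T$ is defined likewise. The two views do not say how the samples interleave.

For a pair of distributions with bounded support in $\mathbb R^d$, a *grid copy at resolution* $J$ is its image under a map

$$y\mapsto\big(g_1(\lfloor Jy_1\rfloor),\ldots,g_d(\lfloor Jy_d\rfloor)\big).$$

Here each $g_i$ is a strictly increasing map into $\mathbb N$ from the finitely many integers that occur.

**Theorem 3.1** *There is a function $\phi$ from patterns to $[-1,1]$ with the following properties.*

1. *For all $L\in\mathbb N$ and $\eta>0$ there are sets $H_1,\ldots,H_d\subset\mathbb N$ of size $L$ such that*
$$\big|\mathbb E\,\operatorname{sgn}\big(D_k(x;S)-D_l(x;T)\big)-\phi(\sigma)\big|\le\eta$$
*whenever $x,S,T$ lie in $H_1\times\cdots\times H_d$ and, with labels $k,l$, have pattern $\sigma$.*

2. *$\phi(\bar\sigma)=-\phi(\sigma)$.*

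3. *Let $S_1,\ldots,S_r$, $r\ge2$, be cyclically indexed labeled samples in $\mathbb R^d$. If $(x,S_{j+1},S_j)$ has no ties and has pattern $\sigma^j$ for each $j$, then $\sum_j\phi(\sigma^j)\le r-2$.*

4. *Let $P_0,P_1$ have bounded support and atomless marginals. Define $\bar e_k$ by $1-2\bar e_k=\mathbb E\,\phi(\sigma)$, where $\sigma$ is the pattern of $(X,S_k,S_{1-k})$ in (1). There are grid copies of $(P_0,P_1)$, with resolution tending to infinity, whose errors converge to $(\bar e_0,\bar e_1)$.*

This is a standard use of Ramsey's theorem. We follow the way it is applied to randomized learning algorithms by [Alon et al.(2019)]. We call a product set as in part 1 an *$\eta$-grid*.

We now measure how $\phi$ responds to the interleaving. Choose disjoint intervals of the order $\sigma_i$, none containing $x$, each consisting of a run of points of one sample followed by a run of points of the other. Interchange the two runs in every chosen interval. We call this a *switch on axis $i$*. It changes neither view.

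For example, say that $S$ is *inside* $T$ on axis $i$ if, on each side of $x$, all points of $S$ are nearer to $x$ than all points of $T$. Passing from "$S$ inside $T$" to "$T$ inside $S$", with the views fixed, is a switch.

For a label $k$ and a view $v$, define the *weight*

$$w_i(k,v)=\tfrac12\max|\phi(\sigma)-\phi(\sigma')| .$$

The maximum is over all patterns $\sigma$ whose first sample has label $k$ and view $v$, and all $\sigma'$ obtained from $\sigma$ by a switch on axis $i$. The second sample may be chosen differently for each axis.

**Theorem 3.2** *For every label $k$ and every view $v$,*
$$\sum_{i=1}^d w_i(k,v)\le1 .$$

A deterministic linear order on a large product set is lexicographic on some subgrid [Fishburn and Graham(1993)], so that one axis dominates the others. Theorem 3.2 is a counterpart for random orderings of samples. Its proof uses the Hilbert matrix and the logarithmic cost of triangular truncation, a pairing that goes back to [Kwapień and Pełczyński(1970)].

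## 4 Classification in three dimensions

**Theorem 4.1** *Let $p\ge3$ and $n\ge1$. For any depths $D_0,D_1$, the supremum of the risk over $\mathcal L_p$ is at least $1/36$. This remains true if the supremum is restricted to pairs with infinitely differentiable, compactly supported densities.*

Together with Goldberg's planar theorem, this shows that $R_n^*(\mathcal L_p)\to0$ if and only if $p\le2$.

The construction uses three kinds of cylinder. A cylinder of type $i$ is the product of axis $i$ with a decreasing curve in the other two coordinates. We remove a short piece of the curve and place the second class in the gap. An exponential change of scale on each axis makes the two classes linearly separable.

If the second class is a narrower cylinder of type $i$, an accurate depth has to spend nearly all its weight on the two axes other than $i$. The second class can also be a cylinder of type $i+1$. Since each type nearly ignores its own axis, this forces type 2 to be deeper than type 1, type 3 deeper than type 2, and type 1 deeper than type 3, all at the same point. Real numbers cannot be ordered in this way.

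## 5 Classification in high dimensions

For integers $d,m\ge1$, let $\mathcal C_{d,m}$ be the family of pairs with densities on $\mathbb R^d$ that are separated by a polynomial of degree at most $2m+1$ in a *single* coordinate. That is, the polynomial is almost surely positive on class 0 and negative on class 1. The coordinate is unknown. These boundaries have finite VC dimension, so a rule that examines both samples has risk tending to zero uniformly.

**Theorem 5.1** *For all $d,m,n\ge1$,*
$$\frac12\Big(1-\frac1d\Big)-\frac1{8m}\ \le\ R_n^*(\mathcal C_{d,m})\ \le\ \frac12\Big(1-\frac1d\Big)+\frac{4m+8}{n}.$$

The upper bound comes from projecting both clouds on one coordinate, chosen at random without looking at the data. The lower bound says that, for large $m$, no depth improves appreciably on this guess. Polynomials are linear in the powers of the coordinates, which gives the following consequence.

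**Theorem 5.2** *For all $p,n\ge1$,*
$$R_n^*(\mathcal L_p)\ge\frac12-\frac2{\sqrt p}.$$

## 6 Conclusions and future directions

From dimension three onward, a uniform error bound for a maximum depth rule needs assumptions beyond linear separability. Changing the depth cannot remove this need.

The results are worst-case statements. The unfavorable pair depends on $n$ and on the depth, and its coordinates may range over very many orders of magnitude. There is thus no conflict with consistency for each fixed pair, or with bounds that assume a margin. Rules that consult both samples are not covered. These include the DD-classifier of [Li et al.(2012)], which fits a boundary to the two depths, and rules tuned by cross-validating the classification error.

We have not determined $\lim_n R_n^*(\mathcal L_p)$ for $p\ge3$. In particular, we do not know whether it equals $1/2$ in some finite dimension.

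## Supplementary material

We use two classical results.

*The product Ramsey theorem* [Graham et al.(1990)]. Color the $d$-tuples of $r$-element subsets of $\mathbb N$ with finitely many colors. For every $L$ there are sets $H_1,\ldots,H_d$ of size $L$ such that all tuples $(A_1,\ldots,A_d)$ with $A_i\subset H_i$ have the same color.

*Hilbert's inequality* [Hardy et al.(1952)]. The $N\times N$ matrix with $M_{ab}=1/(a-b)$ for $a\ne b$, and $M_{aa}=0$, has operator norm at most $\pi$.

We write $[N]=\{1,\ldots,N\}$ and

$$h_N=\sum_{a>b}M_{ab}\sim N\log N,\qquad \Lambda_N=2\sum_{j=1}^N\frac1j\sim2\log N .$$

Note that $M$ is antisymmetric and that $\sum_b|M_{ab}|\le\Lambda_N$.

### A Proof of Theorem 3.1

A pattern and a $d$-tuple of $(2n+1)$-element subsets of $\mathbb N$ together determine $x,S,T$ and their labels. Color each tuple by the vector, indexed by patterns, of the values $\mathbb E\operatorname{sgn}(D_k(x;S)-D_l(x;T))$ rounded to multiples of $1/j$. The product Ramsey theorem gives sets of size $j$ on which this vector is a constant $\phi_j$. There are finitely many patterns, so $\phi_j$ has a subsequential limit $\phi$. This proves part 1, and part 2 follows from it.

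For part 3, move the finitely many points into a large $\eta$-grid by strictly increasing maps of the axes. This preserves all patterns. For a fixed seed, the signs of successive differences around a cycle of $r$ numbers are either all zero or include a $-1$. Their sum is therefore at most $r-2$. Take expectations and let $\eta\to0$.

For part 4, let the maps $g_i$ take their values in a sufficiently large $(1/J)$-grid. The $2n+1$ independent observations almost surely have no ties. So, with probability tending to one as $J\to\infty$, rounding creates no ties and preserves their pattern. Now apply part 1 to (1). ∎

### B Proof of Theorem 3.2

We first show that different axes do not interact.

**Lemma B.1** *Let $\sigma,\sigma'$ have the same labels and views, and differ only on axis $i$. Then $\phi(\sigma)-\phi(\sigma')$ is unchanged if their common orders on the other axes are replaced by any orders with the same views.*

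*Proof.* Call the interchange of two adjacent points, one from each sample, an *elementary move*. On each side of $x$, an order with prescribed views is a shuffle of two fixed sequences. Any two such orders are therefore connected by elementary moves. It suffices to show that, for any pattern and elementary moves on two distinct axes $i,j$, the mixed difference

$$\Delta=\phi_{++}-\phi_{+-}-\phi_{-+}+\phi_{--}$$

vanishes. The subscripts record the relative positions of the two pairs being interchanged.

Work in a large $\eta$-grid. On axis $i$, reserve $N$ consecutive grid values for the adjacent pair. Let $a\in[N]$ be the position of the point of the first sample, and $a'$ that of the second. Define $b,b'$ in the same way on axis $j$. Fix $x$ and all remaining coordinates in accordance with the pattern. For a fixed seed, the two depths are then functions $u(a,b)$ and $t(a',b')$. Put

$$Z=\sum_{a,b,a',b'}M_{aa'}M_{bb'}\operatorname{sgn}\big(u(a,b)-t(a',b')\big).$$

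Terms with $a=a'$ or $b=b'$ vanish. In the other terms, the pattern depends only on the signs of $a-a'$ and $b-b'$. Hence

$$|\mathbb EZ-\Delta h_N^2|\le4\eta h_N^2.\tag{2}$$

We next bound $Z$ for each seed. Replace the values of $u$ and $t$ by their ranks among the at most $2N^2$ values that occur, written with $B=\lceil\log_2(2N^2)\rceil$ binary digits. For a binary word $z$, let $U_z$ be the set of $(a,b)$ whose rank begins with $z1$. Let $T_z$ be the set of $(a',b')$ whose rank begins with $z0$. Splitting according to the first digit at which the ranks differ,

$$\mathbb I\{u>t\}=\sum_{\ell=0}^{B-1}\ \sum_{|z|=\ell}\mathbb I_{U_z}(a,b)\,\mathbb I_{T_z}(a',b').$$

For fixed $\ell$ the sets $U_z$ are disjoint, and so are the sets $T_z$. Since $\|M\otimes M\|\le\pi^2$, level $\ell$ contributes at most

$$\pi^2\sum_{|z|=\ell}\sqrt{|U_z||T_z|}\le\pi^2N^2$$

in absolute value. The same holds for $\mathbb I\{u<t\}$, so $|Z|\le2\pi^2BN^2$. With (2), this gives $|\Delta|\le4\eta+O(1/\log N)$. Since $N$ and $\eta$ are arbitrary, $\Delta=0$. ∎

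Now fix $k$ and $v$. For each $i$, choose a switch on axis $i$ that attains $w_i(k,v)$, and let $l_i$ be the label of its second sample. By Lemma B.1, we may assume that the first sample is inside the second on every axis other than $i$.

*Placing the samples.* We realize all $d$ switches around one point $x$ in a large $\eta$-grid. The first sample will be $S(a)$, with $a\in[N]^d$. The second sample of the $i$th switch will be $T_i(b)$, with $b\in[N]$. On axis $i$ we proceed as follows.

- For every interval of the $i$th switch, reserve $N$ consecutive compartments of $n$ grid values each. Put the run of $S(a)$ in compartment $a_i$ and the run of $T_i(b)$ in compartment $b$.
- Number the compartments of each interval from the left or from the right, so that $a_i>b$ gives the order before the switch and $a_i<b$ gives the order after it.
- Give fixed values, in the required order, to $x$ and the remaining points of $S(a)$ and $T_i(b)$.
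- Reserve $n$ values at each extreme end of the axis for the $i$th coordinates of the samples $T_j(b)$, $j\ne i$, placed according to their views.

The sample $T_i(b)$ does not depend on $a$. Write $u(a)=D_k(x;S(a))$ and $t_i(b)=D_{l_i}(x;T_i(b))$. There are constants $c_i,\lambda_i$ with $|\lambda_i|=w_i(k,v)$ such that, for $b\ne a_i$,

$$\big|\mathbb E\operatorname{sgn}(u(a)-t_i(b))-c_i-\lambda_i\operatorname{sgn}(a_i-b)\big|\le\eta .$$

Define

$$G_i(\theta,a_i)=\frac1{\Lambda_N}\sum_{b=1}^N M_{a_ib}\operatorname{sgn}(\theta-t_i(b)),$$

and let $a$ be uniform on $[N]^d$, independent of the seed. Antisymmetry of $M$ removes the constant $c_i$, and so

$$\Big|\mathbb E\,G_i(u(a),a_i)-\frac{2h_N}{N\Lambda_N}\lambda_i\Big|\le\eta.\tag{3}$$

*Two of these functions are rarely large together.* Fix the seed and $\epsilon>0$. We have $|G_i|\le1$, and $G_i(\cdot,a_i)$ has total variation at most 2. For each fixed $\theta$, the inequalities of Hilbert and Chebyshev give

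$$\mathbb P_{a_i}\big(|G_i(\theta,a_i)|>\epsilon\big)\le\frac{\pi^2}{\epsilon^2\Lambda_N^2}.\tag{4}$$

Let $\Theta$ be the finite set of all values of $u$. Scan it in increasing order, and start a new interval whenever $G_i(\cdot,a_i)$ differs by more than $\epsilon$ from its value at the current left endpoint. This produces at most $1+2/\epsilon$ intervals, and the oscillation on each is at most $2\epsilon$. The set $E_i(a_i)$ of left endpoints depends on $a$ only through $a_i$.

Suppose that $|G_i(\theta,a_i)|$ and $|G_j(\theta,a_j)|$ both exceed $3\epsilon$ for some $\theta\in\Theta$, where $i\ne j$. Of the two intervals containing $\theta$, take the larger left endpoint $\theta'$. It lies in both intervals, so both functions exceed $\epsilon$ in absolute value there. Thus either $|G_i(\theta',a_i)|>\epsilon$ for some $\theta'\in E_j(a_j)$, or the same holds with $i,j$ interchanged. Since $a_i$ and $a_j$ are independent, (4) bounds the probability of this by

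$$\beta_N=2\Big(1+\frac2\epsilon\Big)\frac{\pi^2}{\epsilon^2\Lambda_N^2}.$$

Outside an event of probability at most $d^2\beta_N$, at most one of the numbers $|G_i(u(a),a_i)|$ exceeds $3\epsilon$. Averaging over the seed and using (3),

$$\frac{2h_N}{N\Lambda_N}\sum_iw_i(k,v)\le1+3d\epsilon+d^3\beta_N+d\eta .$$

As $N\to\infty$, the factor on the left tends to one and $\beta_N\to0$. Finally let $\epsilon,\eta\to0$. ∎

### C Proof of Theorem 4.1

Let $e$ be twice the supremum of the risk over linearly separable pairs with smooth, compactly supported densities. Each class of such a pair has error at most $e$. We show that $e\ge1/18$.

*Reduction to the lattice.* We use the familiar exponential embedding that turns orthants into halfspaces, as in [Pach and Tardos(2013)]. Map $y\in\mathbb N^3$ to

$$z=(4^{y_1},4^{y_2},4^{y_3},0,\ldots,0)+\xi\in\mathbb R^p,$$

where $\xi$ has a smooth density supported in $[-1/4,1/4]^p$. Use independent noise for the test point and for each training point, and include the noise in the seed. The given depths then induce depths on $\mathbb N^3$. Their errors on a lattice pair are the errors of the given depths on its image.

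Suppose that one class of a finitely supported lattice pair lies in a set $\{y_j\le\alpha,\ y_l\le\beta\}$ with $\alpha,\beta\in\mathbb N$, and the other lies in its complement. The function $4^{-\alpha}z_j+4^{-\beta}z_l$ is at most $5/2$ on the image of the first class and at least $7/2$ on the image of the second. So both errors on such a pair are at most $e$. We apply Section 3 to the induced depths, with $d=3$ and axes indexed modulo 3.

*Two kinds of pairs.* Fix $i$, $c\in[0,1]$ and $0<\delta<1/4$. Let $U,V$ be independent and uniform on $[0,1]$. Define three distributions by specifying $(y_i,y_{i+1},y_{i+2})$:

$$\begin{aligned}
Q&:\ (V,\ U,\ -U)\quad\text{conditioned on }|U-c|>2\delta,\\
P^{(1)}&:\ (V,\ c+\delta U,\ -c-\delta U),\\
P^{(2)}&:\ (V,\ c+\delta U,\ -c-\delta V).
\end{aligned}$$

Both $P^{(1)}$ and $P^{(2)}$ lie in $\{y_{i+1}\le c+\delta,\ y_{i+2}\le-c\}$. Under $Q$, one of these inequalities fails by at least $\delta$. All sufficiently fine grid copies of $(P^{(1)},Q)$ and $(P^{(2)},Q)$ therefore have the form considered above. By Theorem 3.1(4),

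$$\mathbb E\,\phi(\sigma)\ge1-2e.\tag{5}$$

Here $\sigma$ is the pattern of a test point and a first sample from $P^{(1)}$ or $P^{(2)}$, with either label $k$, and a second sample from $Q$, with label $1-k$.

Average over uniform $c$ and let $\delta\to0$. Removing the conditioning in $Q$ changes the law of the second sample by at most $4n\delta$ in total variation. Hence (5) holds for the following random patterns, which we call of the *first* and *second kind*.

- On axis $i$, the order of the $2n+1$ points is uniformly random.
- On axis $i+1$, the first sample is inside the second. The two restricted orders are uniformly random, and independent of each other and of axis $i$.
- On axis $i+2$, the first sample is inside the second. The restricted order of the second sample reverses its order on axis $i+1$. That of the first sample reverses its order on axis $i+1$ in the first kind, and its order on axis $i$ in the second kind.

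Restricted orders always include $x$. Let $\mu_i$ be the law of a view whose orders on axes $i$ and $i+1$ are independent and uniform, and whose order on axis $i+2$ reverses that on axis $i+1$.

*A cylinder puts little weight on its own axis.* Let $\sigma$ be of the first kind, with first label $k$ and first view $v\sim\mu_i$. Switch axes $i+1$ and $i+2$ so that the second sample is inside the first on both, and call the result $\sigma'$. Its reversal has the law of a pattern of the first kind with first label $1-k$. By (5), Theorem 3.1(2) and Theorem 3.2,

$$2(1-2e)\le\mathbb E[\phi(\sigma)-\phi(\sigma')]\le2\,\mathbb E[w_{i+1}(k,v)+w_{i+2}(k,v)]\le2-2\,\mathbb E\,w_i(k,v).$$

Thus, for all $i$ and $k$,

$$\mathbb E_{v\sim\mu_i}\,w_i(k,v)\le2e.\tag{6}$$

*The cycle.* We arrange three samples $S_1,S_2,S_3$ around one point $x$. Let $\rho_1,\rho_2,\rho_3$ be independent uniform orders of $2n+1$ indices. On axis $j$, order $x,S_{j+1},S_j$ according to $\rho_j$. Place the remaining sample $S_{j-1}$ inside both of the others, with its restricted order reversing its restricted order on axis $j+1$. The latter is determined by $\rho_{j+1}$, so the arrangement is well defined.

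The order of $S_j$ on axis $j$ comes from $\rho_j$. Its order on axis $j+2$ comes from $\rho_{j+2}$, and its order on axis $j+1$ is the reverse of that. Its view therefore has law $\mu_j$.

Consider the pattern $\tau$ of $(x,S_{i+1},S_i)$ with labels $(k,1-k)$.

- On axis $i$ the order is $\rho_i$.
- On axis $i+1$, $S_i$ is inside $S_{i+1}$. The restricted orders of $S_{i+1}$ and $S_i$ are uniform and are determined by $\rho_{i+1}$ and $\rho_{i+2}$, respectively.
- On axis $i+2$, $S_{i+1}$ is inside $S_i$. The order of $S_{i+1}$ reverses its order on axis $i$, and the order of $S_i$ reverses its order on axis $i+1$.

One switch on axis $i+1$ thus turns $\tau$ into a pattern of the second kind. The first view has law $\mu_{i+1}$, so (5) and (6) give

$$\mathbb E\,\phi(\tau)\ge1-2e-2\cdot2e=1-6e .$$

Apply Theorem 3.1(3) to the cycle $S_1,S_2,S_3,S_1,S_2,S_3$ with alternating labels, and take expectations. We obtain $6(1-6e)\le4$, that is, $e\ge1/18$. ∎

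### D Proof of Theorem 5.1

**The lower bound.** Embed $\mathbb N^d$ in $\mathbb R^d$ by adding independent uniform noise on $[-1/4,1/4]^d$, and include the noise in the seed. Suppose that the classes of a finitely supported lattice pair take disjoint sets of values on some axis, and that the class changes at most $2m+1$ times along it. A polynomial with half-integer roots then separates their images, which form a pair in $\mathcal C_{d,m}$. We apply Section 3 to the induced depths.

Fix an axis $i$ and a phase $\alpha\in[0,1)$. To draw a point of class $k$, take $d$ independent uniform variables on $[0,m]$. Call the $i$th one, $s$, the *parameter* of the point, and replace it by $s+(m+1)b_k(s)$, where

$$b_0(s)=2\lfloor s+\alpha\rfloor,\qquad b_1(s)=2\lfloor s+\alpha-\tfrac12\rfloor+1 .$$

On axis $i$ the classes occupy at most $2m+2$ alternating blocks, with gaps between them. Sufficiently fine grid copies have the form just described. By Theorem 3.1(4), it suffices to find $i$ such that, averaged over uniform $\alpha$,

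$$\bar e_0+\bar e_1\ge1-\frac1d-\frac1{4m}.\tag{7}$$

We write all patterns with the class 0 sample first. Points of one class are ordered on axis $i$ by their parameters. We describe the test point by a pair $(s,t)$: a class 0 point precedes it when its parameter is below $s$, and a class 1 point precedes it when its parameter is below $t$. Put $r=t-s+1/2$. Write the parameters of class 0 points as $s+y$, and those of class 1 points as $t+z$.

*A test point from class 0.* Its parameter is $s$, and $t=\lfloor s+\alpha\rfloor-\alpha+1/2$. Hence $(s,t)$ is uniform on

$$B_0=\{0\le s\le m,\ |t-s|\le\tfrac12\}.$$

Comparing block numbers, a class 0 point precedes a class 1 point exactly when

$$\lfloor y+1-r\rfloor\le\lfloor z\rfloor.\tag{8}$$

*A test point from class 1.* Its parameter is $t$, and $s=\lfloor t+\alpha-1/2\rfloor+1-\alpha$. Hence $(s,t)$ is uniform on

$$B_1=\{0\le t\le m,\ |t-s|\le\tfrac12\}.$$

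Now a class 0 point precedes a class 1 point exactly when

$$\lfloor y\rfloor<\lfloor z+r\rfloor.\tag{9}$$

The training parameters and all coordinates on other axes have the same joint law in the two experiments, and are independent of $(s,t)$. Fix them, and fix $(s,t)\in B_0\cap B_1$. Let $\sigma$ and $\sigma'$ be the resulting patterns in the two experiments. We claim that they differ by a switch on axis $i$.

For each integer $l$, define two groups of training points:

$$\begin{aligned}
\text{group }2l&:\quad y\in[l,\ l+r)\ \text{ or }\ z\in[l,\ l+1-r),\\
\text{group }2l+1&:\quad y\in[l+r,\ l+1)\ \text{ or }\ z\in[l+1-r,\ l+1).
\end{aligned}$$

For a class 0 point in group $g$ and a class 1 point in group $g'$, condition (8) reads $\lceil g/2\rceil\le\lfloor g'/2\rfloor$. Condition (9) reads $\lfloor g/2\rfloor<\lceil g'/2\rceil$. Both hold if $g<g'$, and both fail if $g>g'$. If $g=g'$, the first holds exactly for even $g$ and the second exactly for odd $g$. In both patterns the test point lies between groups $-1$ and $0$. So $\sigma'$ arises by interchanging the two runs in every group, which proves the claim.

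Let $v$ be the common class 0 view. Then

$$\frac{1-\phi(\sigma)}2+\frac{1+\phi(\sigma')}2\ge1-w_i(0,v).$$

The two terms on the left are nonnegative. Their means in the respective experiments are the averages of $\bar e_0$ and $\bar e_1$ over $\alpha$. The bands $B_0,B_1$ each have area $m$, and their intersection has area $m-1/4$. Integrating over the intersection gives

$$\mathbb E_\alpha(\bar e_0+\bar e_1)\ge1-\frac1{4m}-\mathbb E\,w_i(0,v),$$

where the last expectation refers to the first experiment. In that experiment $v$ consists of $d$ independent uniform orders, so its law does not depend on $i$. By Theorem 3.2, some $i$ has $\mathbb E\,w_i(0,v)\le1/d$. This proves (7).

**The upper bound.** Let the seed consist of a uniform coordinate $I\in[d]$ and independent Poisson variables $N_0,N_1$ of mean $n/2$. For $S=(X_1,\ldots,X_n)$, put

$$D_k(x;S)=-\min\{X_{j,I}:\ j\le\min(N_k,n),\ X_{j,I}>x_I\},$$

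with $\min\emptyset=\infty$. By Chebyshev's inequality, using $N_k$ observations without truncation changes the risk by at most $4/n$. We analyze this untruncated rule.

Given $I=i$, let $F_0,F_1$ be the continuous marginal distribution functions on axis $i$. The projected samples are independent Poisson processes with intensities $(n/2)\,dF_k$. Put $\Gamma=(n/2)(F_0+F_1)$ and $\nu=dF_0-dF_1$. The first point to the right of $x_i$ decides the label, so

$$\mathbb E\operatorname{sgn}\big(D_0(x;S_0)-D_1(x;S_1)\big)=\frac n2\int_{y>x_i}e^{-(\Gamma(y)-\Gamma(x_i))}\,\nu(dy).$$

By (1), the conditional risk $R_i$ satisfies

$$2-4R_i=\frac n4\iint e^{-|\Gamma(y)-\Gamma(y')|}\,\nu(dy)\,\nu(dy')\ge0,$$

because $e^{-|t|}$ is positive definite. Thus $R_i\le1/2$ on every axis.

On the separating axis, each class is carried by at most $2m+2$ intervals that contain no mass of the other class. An error requires that no training point of the correct class lie between the test point and the right end of its interval. Each interval contributes at most $\int_0^\infty e^{-nu/2}\,du=2/n$ to this probability. So $R_i\le(4m+4)/n$ on that axis. Averaging over $I$ and adding $4/n$ gives the upper bound. ∎

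### E Proof of Theorem 5.2

The statement is trivial for $p\le16$. For $p>16$, take $d=\lceil\sqrt p/2\rceil$ and $m=\lceil\sqrt p/8\rceil$. Then

$$d(2m+1)\le(\sqrt p/2+1)(\sqrt p/4+3)\le p .$$

Map $y\in\mathbb R^d$ to $(y_i^j)_{1\le i\le d,\ 1\le j\le2m+1}$, padded with zeros to length $p$. This sends each pair in $\mathcal C_{d,m}$ to a pair in $\mathcal L_p$. Any depths on $\mathbb R^p$ pull back to depths on $\mathbb R^d$ with the same risk. By Theorem 5.1,

$$R_n^*(\mathcal L_p)\ge\frac12-\frac1{2d}-\frac1{8m}\ge\frac12-\frac2{\sqrt p}.\qquad∎$$
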